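# Between Diversity and Randomization: Fastest Exact Power Recovery for Symmetric Thermostatic Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thermostatic loads synchronized by demand response can be desynchronized by diversity, where each load draws a random number once, or by randomization, where it draws a new one at every switching. We ask how long a load should keep its random number. We consider noise-free loads with symmetric on and off states, and let their successive on and off durations form any stationary sequence with values in a window $[a,b]$. Suppose that $n=a/(b-a)$ is an integer. We prove that the mean consumption of a fully synchronized ensemble can equal its steady value exactly from time $2a^2/(b-a)$ on, and that no earlier time is possible. We also find all optimal protocols. They run either $n+1$ shortest or $n$ longest half-cycles in a row, and are square-wave versions of minimum-shift keying. For other windows the optimal time is determined to within one cycle. The lower bound is stable under a small tolerance, uniformly in $n$. The results concern consumption, not mixing of the temperature distribution.

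## I. INTRODUCTION

An aggregator can offer demand response (DR) by steering many small cooling or heating devices together [1]. Doing so aligns their cycles, and the total consumption keeps oscillating after the service ends [2]. The duration of these oscillations limits how often the ensemble can be used.

Random switching damps the oscillations [3, 4]. Métivier, Luchnikov and Chertkov [5] compared it with a second mechanism, disorder in the cycling time $\tau$, in a solvable model. Switching delays of rate $r\gg1/\tau$ give exponential relaxation on the time scale $r^2\tau^3$. Disorder of width $\Delta$ acts on the scale $\tau^2/\Delta$, and more regular disorder distributions give faster decay in their analysis. Both kinds of recovery are asymptotic.

Other schemes give the devices more information. Broadcasting the measured consumption makes it relax faster than the temperature distribution, an effect called super-relaxation [6, 7]. Protocols triggered by the DR command can suppress the oscillations [8, 9], and a broadcast reference can be tracked exactly in expectation from a suitably distributed initial state [10].

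Here we stay with the autonomous devices of [5], which receive neither feedback nor a trigger. The two mechanisms of [5] are extreme cases of one object, a stationary sequence of cycle durations. Disorder is never refreshed, whereas delays are refreshed at every switching. We optimize over all stationary sequences, with arbitrary memory. To our knowledge this problem has not been posed before.

Several ingredients are classical. Minimum-shift keying and its representation by overlapping pulses come from digital radio [11, 12]. The link between switching statistics and covariance goes back to McFadden [13] (see also [14]), and spectra of binary signals with constrained run lengths are computed in [15]. The inequalities of Fejér [16] and Bohman [17] for compactly supported covariances suggest the leading term of our bound for narrow windows. Our use of a polynomial with prescribed signs follows the pattern of Delsarte's linear programming bounds [18]. The new results are the exact optimum and the identification of all processes attaining it.

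### A. Main results of the manuscript

We assume noise-free dynamics, symmetry between on and off, and on/off durations confined to $[a,b]$. Informally, there are two messages.

1. Disorder refreshed on the right schedule ends the oscillations of the mean consumption in finite time.
2. When $a/(b-a)$ is an integer, the best schedule is essentially unique, and the best disorder distribution consists of two atoms.

To be precise, put $\nu=a/(b-a)$. Let $T_*$ be the infimum, over stationary protocols, of the time after which the mean consumption of a synchronized ensemble equals its steady value.

1. If $\nu=n$ is an integer, then
$$T_*=2na=\frac{2a^2}{b-a}.$$
An optimal device tosses a coin, runs $n+1$ half-cycles of length $a$ or $n$ half-cycles of length $b$, and repeats. For every window, $2\lfloor\nu\rfloor a\le T_*\le2\lceil\nu\rceil a$.
2. For integer $\nu$, every optimal protocol consists of these same blocks. The only freedom is that the on/off states at the starts of the blocks need only be uncorrelated, rather than independent.

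For comparison, let $\tau\in[\tau_0-\Delta,\tau_0+\Delta]$ with $\Delta\ll\tau_0$. The envelope found in [5] for frozen uniform disorder has its first zero at $\tau_0^2/(2\Delta)$, and then rebounds with a $1/t$ tail. The same window gives $T_*=\tau_0^2/(2\Delta)+O(\tau_0)$. The optimal ensemble thus reaches zero at essentially the same time and stays there.

Section II formulates the problem. Section III constructs and solves the keyed protocol. Section IV proves optimality, uniqueness and stability. Section V concludes.

## II. FORMULATION OF THE PROBLEM

In the basic model of [5], a device has a temperature $x$ and a state $\sigma=+1$ (on) or $\sigma=-1$ (off), with $dx/dt=-u\sigma$. Switching at the edges of the comfort zone $[x_\downarrow,x_\uparrow]$ gives the cycling time $\tau=2(x_\uparrow-x_\downarrow)/u$.

We take a fully synchronized initial condition, in which every device switches on at $t=0$. Let $D_1,D_2,\dots$ be the *dwell times* of a device, that is, the durations of its successive on and off periods. With $S_0=0$ and $S_k=D_1+\dots+D_k$,
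$$\sigma(t)=(-1)^k\qquad\text{for }S_k\le t<S_{k+1}.$$

A **protocol** is a stationary random sequence $(D_k)$ with values in $[a,b]$, where $0<a<b<\infty$. Each device follows an independent copy. Stationarity says that the device treats the switching at $t=0$ like any other. The mean fraction of devices that are on is
$$\mathcal N_\uparrow(t)=\tfrac12\big(1+m(t)\big),\qquad m(t)=\mathbb E\,\sigma(t).$$
The function $m$ is right-continuous. The **recovery time** is
$$T=\inf\{t_0:\ m(t)=0\text{ for all }t\ge t_0\},$$
and $T_*$ is its infimum over protocols.

The bound $a$ limits wear, and the bound $b$ limits the temperature swing in one period. Without $b$ the problem is trivial, since a device could choose $\sigma$ by a fair coin at every multiple of $a$.

The ensembles of [5], truncated to fit the window, have
$$D_k=\tau/2+Y_{k-1}+Y_k,\tag{1}$$
where $\tau$ is drawn once and the switching delays $Y_k$ are i.i.d. given $\tau$. A delay enters two dwell times because the overshoot has to be retraced.

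We address two questions.

- **Qualitative question.** Can a protocol have $T<\infty$?
- **Quantitative question.** What is $T_*$, and which protocols attain it?

### A. Frozen Disorder and Independent Delays

In the weak regime, no combination of the two standard mechanisms recovers exactly.

**Proposition 1.** *There is an absolute constant $\varepsilon_0>0$ such that, if $\varepsilon=(b-a)/(b+a)<\varepsilon_0$, every protocol (1) with conditionally i.i.d. delays has $T=\infty$.*

*Proof.* Choose units with $a+b=2$. Put $G_\tau(s)=\mathbb E[e^{-sD_1}\mid\tau]$ and $F_\tau(s)=\mathbb E[e^{-s(\tau/2+2Y_1)}\mid\tau]$. Then $\mathbb E[e^{-sS_k}\mid\tau]=G_\tau F_\tau^{k-1}$. For $\operatorname{Re}s>0$ this gives
$$s\int_0^\infty e^{-st}m(t)\,dt=1-2\Phi(s),\qquad \Phi(s)=\mathbb E\,\frac{G_\tau(s)}{1+F_\tau(s)}.$$
Given $\tau$, the variable $\tau/2+2Y_1$ has the same essential infimum and supremum as $D_1$, so it lies in $[a,b]$. Hence $F_\tau$ and $G_\tau$ both equal $e^{-s}+O(\varepsilon)$, uniformly on the annulus $1/2<|s-i\pi|<2$.

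For small $\varepsilon$, the function $\Phi$ is therefore analytic on the annulus, and its integral over $|s-i\pi|=1$ is $-2\pi i+O(\varepsilon)\ne0$. If $T$ were finite, $\Phi$ would agree there with an entire function and the integral would vanish. ∎

### B. Recovery as a Covariance Problem

Let $\mu=\mathbb ED_1$. The *stationary signal* $\tilde\sigma$ of a protocol is the device seen from a typical instant. Extend $(D_k)$ to $k\in\mathbb Z$, take an independent fair sign $e$, and define the law of $\tilde\sigma$ by
$$\mathbb E\,\Psi(\tilde\sigma)=\frac1\mu\,\mathbb E\int_0^{D_1}\Psi\big(e\,\sigma(\cdot+v)\big)\,dv\tag{2}$$
for bounded measurable $\Psi$. This is the standard Palm correspondence. The process $\tilde\sigma$ is stationary in time, and its law determines the protocol.

Its covariance is $R(t)=\mathbb E\,\tilde\sigma(0)\tilde\sigma(t)=\mu^{-1}\mathbb E\int_t^{t+D_1}\sigma(v)\,dv$. Since $\sigma(D_1+\cdot)$ has the law of $-\sigma$, we obtain
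$$R(t)=1-\frac2\mu\int_0^tm(v)\,dv,\qquad t\ge0.\tag{3}$$
Thus $T\le t_0$ exactly when $R$ is constant on $[t_0,\infty)$.

## III. ANALYTIC SOLUTION FOR THE KEYED PROTOCOL

Let $\nu=n$ be an integer, and put
$$L=(n+1)a=nb.$$
A *fast block* consists of $n+1$ dwell times equal to $a$. A *slow block* consists of $n$ dwell times equal to $b$. Both last $L$, but they leave the device in opposite states.

Write $\mathrm{sq}_c(t)=(-1)^{\lfloor t/c\rfloor}$ and define the pulse
$$p(t)=\tfrac12\big(\mathrm{sq}_b(t)-\mathrm{sq}_a(t)\big)\,\mathbf 1_{[0,2L)}(t).\tag{4}$$
Both square waves are $2L$-periodic, and they agree on $[-a,a)$. Hence $p$ vanishes outside $[a,2L-a)$, an interval of length $2na$. The product $\mathrm{sq}_a\mathrm{sq}_b$ changes sign under a shift by $L$, so $\int p^2=L$.

For signs $w_k=\pm1$ and an offset $U$, consider the signal
$$\sum_{k\in\mathbb Z}w_k\,p(t-U-kL).\tag{5}$$
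Put $e_k=(-1)^nw_{k-1}$. At time $U+kL+v$, with $0\le v<L$, the sum equals
$$w_k\frac{\mathrm{sq}_b(v)-\mathrm{sq}_a(v)}2+e_k\frac{\mathrm{sq}_b(v)+\mathrm{sq}_a(v)}2=\begin{cases}e_k\,\mathrm{sq}_b(v),&w_k=e_k,\\ e_k\,\mathrm{sq}_a(v),&w_k=-e_k.\end{cases}$$
In both cases $e_{k+1}$ is opposite to the last value in the block. So (5) is a concatenation of fast and slow blocks, and exactly one of its terms is nonzero at each time.

We call a protocol **keyed** if its stationary signal has the law of (5), where $U$ is uniform on $[0,L)$, the sequence $(w_k)$ is stationary and independent of $U$, and $\mathbb Ew_jw_k=0$ for $j\ne k$.

The **coin protocol** has independent fair signs $w_k$, so each block is chosen by a fair coin. It is generated by a Markov chain on $2n+1$ equally likely states, which record the type of the current block and the position in it. The two blocks agree for a time $a$, so we let the device toss the coin at time $a$ into the block.

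**Theorem 2.** *Let $a/(b-a)=n$ be an integer.*

*(i) Every keyed protocol has $T\le2na$.*

*(ii) Let $N$ devices follow the coin protocol with independent coins. At time $0$ let their positions in their blocks, and all coins already tossed, be arbitrary. Then at every $t\ge2na$ the number of devices that are on is exactly $\mathrm{Binomial}(N,1/2)$.*

*Proof.* Averaging over $U$ and $w$ gives
$$R(t)=\frac1L\int p(v)p(v+t)\,dv.\tag{6}$$
This vanishes for $t\ge2na$, so (3) gives (i). For (ii), the sign $w_k$ is drawn at time $U+kL+a$, and its pulse ends a time $2na$ later. At $t\ge2na$, the only nonzero term of (5) therefore carries a sign drawn after time $0$. ∎

### A. Features of the Keyed Protocol

1. *The simplest case.* For $n=1$, the function $m$ equals $1$ on $[0,a)$, equals $-1/3$ on $[a,2a)$, and vanishes afterwards.

2. *Realization as time-dependent disorder.* A device that switches at the edges of the comfort zone can choose its speed at the start of each block, so that $\tau=2a$ or $\tau=2b$.

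3. *Realization at fixed speed.* Let each block start with a switching at an edge of the zone. For even $n$, take $a=\tau/2$. A fast block is $n+1$ ordinary crossings, and a slow block is $n/2$ round trips with a delay $b-a$ at the far edge. For odd $n$, take $b=\tau/2$. A slow block is $n$ ordinary crossings, and a fast block is $(n+1)/2$ round trips that turn back early. In the odd case the temperature never leaves the comfort zone.

4. *Realization with evenly shared delays.* Take $a=\tau/2$ and $h=(b-a)/2$, and start each block when $x$ crosses the midpoint of the zone. The device makes either $n+1$ switchings without delay or $n$ switchings with delay $h$. The computation after (5) applies with $\mathrm{sq}_c(t+c/2)$ in place of $\mathrm{sq}_c(t)$, the blocks now joining without a switching. The pulse is supported in $[a/2,2L-a/2)$. Hence fair coins give $T\le(2n+1)a$.

## IV. GENERAL PROTOCOLS: OPTIMALITY AND UNIQUENESS

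**Theorem 3.** *Let $a/(b-a)=n$ be an integer. Every protocol with dwell times in $[a,b]$ has $T\ge2na$. Equality holds if and only if the protocol is keyed.*

The proof occupies Subsections A–C. Choose units with $b-a=1$, so that
$$a=n,\qquad b=n+1,\qquad L=n(n+1).$$
We assume that $T\le2n^2$, and show that $T=2n^2$ and that the protocol is keyed. Together with Theorem 2, this proves Theorem 3.

We use the polynomials
$$Q(z)=(1+z^n)(1+z^{n+1}),\qquad P(z)=\frac{1-z^{2L}}{Q(z)}=\sum_{j=0}^{2n^2-1}P_jz^j.$$
The $2n+1$ roots of $Q$ are distinct $2L$-th roots of unity. The roots of $P$ are the other $2n^2-1$ such roots, and they include $z=1$.

For an integer $c\geq 1$,
$$\sum_{j\ge0}\mathrm{sq}_c(j)z^j=\frac{1-z^c}{(1-z)(1+z^c)}.$$
Half the difference of the series for $c=n+1$ and $c=n$ is $z^n/Q(z)$. Multiplication by $1-z^{2L}$ keeps one period. Therefore
$$P_j=p(j+n),\qquad \sum_jP_j^2=L,\qquad P_0=1,\qquad P_{2n^2-1}=-1.\tag{7}$$

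### A. A Sum Rule

Sample the stationary signal at the integers, $s_j=\tilde\sigma(j)$. A half-open interval with length in $[n,n+1]$ contains $n$ or $n+1$ integers. So every run of equal signs in $(s_j)$ is either *short*, of length $n$, or *long*, of length $n+1$. Put
$$A_j=\tfrac12(s_{j-1}+s_{j+n}),\qquad B_j=\tfrac12(s_j+s_{j+n}).$$

Between the sites $j$ and $j+n$ there is at most one sign change. Thus $B_j\ne0$ exactly when a long run starts at $j$. Between $j-1$ and $j+n$ there are one or two sign changes, and two occur exactly when a short run starts at $j$. Thus $A_j\neq0$ exactly in that case.

A short run and a long run cannot overlap. Hence, along every path,
$$A_jB_k=0\qquad\text{for }-n<j-k\le n.\tag{8}$$

Let $\rho$ be the spectral measure of $(s_j)$ on the unit circle, so that $R(j)=\int z^j\,d\rho$. Then $4\,\mathbb EA_jB_k=\int z^{j-k-n-1}Q(z)\,d\rho$, and (8) becomes
$$\int Q(z)\,z^{-\ell}\,d\rho=0,\qquad \ell=1,\dots,2n.\tag{9}$$

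The numbers $\alpha=e^{i\pi n/L}$ and $\beta=e^{i\pi(n+1)/L}$ are roots of $Q$. They are also *adjacent* $2L$-th roots of unity. The polynomial
$$H(z)=\frac{zQ(z)}{(z-\alpha)(z-\beta)}$$
is a combination of $z,\dots,z^{2n}$, so (9) gives $\int\overline QH\,d\rho=0$.

For $z=e^{i\omega}$ and $\omega_0=(2n+1)\pi/(2L)$, we have
$$\frac{(z-\alpha)(z-\beta)}z=-2e^{i\omega_0}\Big[\cos\frac{\pi}{2L}-\cos(\omega-\omega_0)\Big].$$
This yields the sum rule
$$\int q\,d\rho=0,\qquad q(e^{i\omega})=\frac{|Q(e^{i\omega})|^2}{\cos\frac\pi{2L}-\cos(\omega-\omega_0)}.\tag{10}$$

The function $q$ is a constant multiple of $\overline QH$, so it is a trigonometric polynomial of degree at most $2n$. It is negative only on the short open arc between $\alpha$ and $\beta$. It vanishes at the roots of $Q$ and is strictly positive at the roots of $P$.

### B. The Spectrum and the Lower Bound

By (3), $R(t)$ equals a constant $R_\infty$ for $|t|\ge2n^2$. Therefore
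$$\rho=R_\infty\,\delta_{z=1}+f\,\frac{d\omega}{2\pi},$$
where $f$ is a trigonometric polynomial of degree at most $2n^2-1$. Positivity of $\rho$ gives $R_\infty\ge0$ and $f\ge0$.

The product $fq$ has degree at most $2n^2+2n-1=2L-1$. Its mean over the circle thus equals its mean over the $2L$-th roots of unity, and (10) reads
$$0=R_\infty\,q(1)+\frac1{2L}\sum_{P(\zeta)=0}f(\zeta)\,q(\zeta).$$
All terms are nonnegative. Hence $R_\infty=0$, and $f$ vanishes at every root of $P$. These zeros are at least double because $f\ge0$. The polynomial $z^{2n^2-1}f(z)$ has degree at most $4n^2-2$, so it is a multiple of $P^2$. Using $R(0)=1$ and (7), we find
$$f=\frac{|P|^2}L,\qquad R(2n^2-1)=-\frac1L.\tag{11}$$

It remains to find $R$ between the integers. Fix $y\in(0,1)$ and put $f_y(z)=\sum_jR(j+y)z^j$. This is a cross-spectral density of the sequences $\tilde\sigma(j)$ and $\tilde\sigma(j+y)$. Both have spectral density $f$, so $|f_y|\le f$ on the circle.

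The polynomial $z^{2n^2}f_y(z)$ has degree at most $4n^2-1$ and is therefore $P^2$ times a polynomial of degree at most one. In other words, $f_y=(\kappa+\kappa'/z)f$ for some constants $\kappa,\kappa'$, and
$$R(j+y)=\kappa R(j)+\kappa'R(j+1)\qquad\text{for all }j.$$

Since $m=1$ on $[0,1)$, the even function $R$ is affine on $[0,1]$. Writing $c=R(1)$, the cases $j=0$ and $j=-1$ give
$$\kappa+\kappa'c=1-y+yc,\qquad \kappa c+\kappa'=(1-y)c+y.$$
We have $|c|<1$ because $\rho$ has a density. Hence $\kappa=1-y$ and $\kappa'=y$.

So $R$ is affine between consecutive integers, and $m$ is constant on each $[j,j+1)$. By (3) and (11),
$$m(t)=-\frac{\mu}{2L}\neq0\qquad\text{on }[2n^2-1,\,2n^2).$$
This proves that $T=2n^2$.

Moreover, $m(t)=1-2\,\mathbb P(D_1\le t)$ on $[n,n+1)$, because $S_2\ge n+1$. Since $m$ is constant there,
$$D_k\in\{n,n+1\}\quad\text{almost surely}.\tag{12}$$

### C. From the Spectrum to the Protocol

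A spectrum does not usually determine the paths of a process. Here it does, because the white noise that generates $(s_j)$ satisfies two opposite inequalities.

By (11), $1/P$ belongs to $L^2(\rho)$. We may therefore apply the filter $1/P$, with $z$ acting as the backward shift, to $(s_j)$. This gives a real sequence $(W_j)$ with
$$s_j=\sum_iP_iW_{j-i},\qquad \mathbb EW_jW_k=\frac{\delta_{jk}}L.\tag{13}$$
It is strictly stationary, being an $L^2$ limit of finite moving averages of $(s_j)$.

Applying the filters $1+z^n$, $1+z^{n+1}$ and $Q$ to (13) gives, almost surely,
$$2B_{j-n}=\sum_{k=0}^{2n-1}(-1)^kW_{j-k(n+1)},\qquad 2A_{j-n}=\sum_{k=0}^{2n+1}(-1)^kW_{j-kn},\tag{14}$$
$$W_j-W_{j-2L}=s_j+s_{j-n}+s_{j-n-1}+s_{j-2n-1}\in2\mathbb Z.\tag{15}$$

*Step 1: $\mathbb E|W_0|\ge\mathbb EW_0^2$.* The site $j-n$ lies in a run starting at some site $j-n-i$. If the run is long, then $0\le i\le n$ and $|B_{j-i-n}|=1$. If it is short, then $0\le i\le n-1$ and $|A_{j-i-n}|=1$. In either case (14) writes $\pm2$ as a signed sum of distinct terms among $W_{j-2L+1},\dots,W_j$. Hence
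$$\sum_{i=0}^{2L-1}|W_{j-i}|\ge2.\tag{16}$$
Taking expectations gives $\mathbb E|W_0|\ge1/L=\mathbb EW_0^2$.

*Step 2: $\mathbb E|W_0|\le\mathbb EW_0^2$.* Let $g$ be a bounded function of $(W_j)$ that is invariant under the shift by $2L$. Then $\mathbb E[gW_0]=\mathbb E\big[g\,K^{-1}\sum_{k=1}^KW_{2Lk}\big]$ for every $K$. The average tends to zero in $L^2$ by (13), so
$$\mathbb E[gW_0]=0.\tag{17}$$

Let $\xi\in[0,2)$ be the residue of $W_0$ modulo $2$. It is invariant by (15). For $w\in\xi+2\mathbb Z$,
$$w^2-|w|+(1-\xi)w=\begin{cases}w(w-\xi),&w\ge\xi,\\ w(w+2-\xi),&w\le\xi-2,\end{cases}$$
and both expressions are nonnegative. Set $w=W_0$, take expectations, and use (17) with $g=1-\xi$. This gives the claim.

*Step 3: $W_j\in\{0,\pm1\}$.* By Steps 1 and 2, equality holds almost surely in (16). Comparing consecutive windows gives $|W_j|=|W_{j-2L}|\le2$.

If $W_0$ is not an integer, then (15) excludes $W_{2L}=-W_0$, so $W_{2L}=W_0$. Thus $g=W_0\mathbf 1_{\{W_0\notin\mathbb Z\}}$ is bounded and invariant, and (17) forces $g=0$. So $W_0$ is an integer. The equality $\mathbb EW_0^2=\mathbb E|W_0|$ now gives $|W_0|\le1$.

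Consequently, the support of $W$ consists of exactly two residue classes modulo $2L$. Let $d$ be their difference.

*Step 4: $d\equiv L\pmod{2L}$.* Each $s_j$ in (13) is now a sum of two terms from $\{0,\pm1\}$, one for each residue class. Exactly one of them is nonzero.

Put $\chi=\mathrm{sq}_n\mathrm{sq}_{n+1}$. For $0\le i<2L$, we have $P_i\ne0$ exactly when $\chi(i+n)=-1$, where $P_i=0$ beyond the degree of $P$. Therefore $\chi(j+d)=-\chi(j)$ for all $j$.

The function $\chi$ changes sign precisely at those multiples of $n$ or $n+1$ that are not multiples of $L$. Its maximal intervals of constancy have length at most $n$, except for the intervals $[kL-n,kL+n)$, on which $\chi=(-1)^k$. A shift that reverses $\chi$ must permute these exceptional intervals and reverse their signs. Hence $d\equiv L\pmod{2L}$.

*Step 5: conclusion.* The support of $W$ is $U'+L\mathbb Z$ for a random $U'\in\{0,\dots,L-1\}$. By stationarity, $U'$ is uniform, and the signs $w_k=W_{U'+kL}$ form a stationary sequence independent of $U'$. For $k\ne0$ we have $\mathbb Ew_0w_k=L\,\mathbb EW_0W_{kL}=0$. By (7) and (13),
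$$s_j=\sum_kw_k\,p(j+n-U'-kL).$$

Finally, by (2) and (12), $\tilde\sigma$ has the law of $t\mapsto s_{\lfloor t-V\rfloor}$, where $V$ is independent and uniform on $[0,1)$. This is (5), with the offset $U'+V-n$ uniform on an interval of length $L$. The protocol is keyed, and Theorem 3 is proved. ∎

### D. Other Windows, Bounded Delays and the Value of a Trigger

**Corollary 4.**

*(i) For every window, $2\lfloor\nu\rfloor a\le T_*\le2\lceil\nu\rceil a$.*

*(ii) Fix $\tau$ and $h$ with $\tau/(4h)$ an integer. Allow any stationary sequence of delays $Y_k\in[0,h]$ in (1). The infimum of the recovery times lies between $\tau^2/(4h)$ and $\tau^2/(4h)+\tau/2$.*

*Proof.* The window $[a,b]$ contains $[a,a+a/\lceil\nu\rceil]$. If $\nu\geq1$, it is contained in $[a,a+a/\lfloor\nu\rfloor]$. Theorem 3 gives (i). For (ii), apply Theorem 3 with $a=\tau/2$ and $b=a+2h$, and use item 4 of Section III A. ∎

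A device that is told when the DR event ends need not use a stationary sequence. Its optimal recovery time is exactly $na$, where $n=\lceil\nu\rceil$. Indeed, on the nonempty interval $[(n-1)b,na)$ every device has switched exactly $n-1$ times, so $|m|=1$ there. Conversely, let half of the devices run one fast block and the other half one slow block for the window $[a,a+a/n]$, and let all use the dwell time $a$ afterwards. The two halves are in opposite states from time $na$ on.

For integer $\nu$, operating without a trigger therefore costs exactly a factor of two.

### E. Approximate Recovery

The lower bound does not depend on demanding exact cancellation.

**Theorem 5.** *For every $\delta\in(0,1)$ there is an $\eta>0$ with the following property. For every integer $n\ge1$ and every protocol with dwell times in $[a,a+a/n]$,*
$$\sup_{t\ge(1-\delta)2na}|m(t)|\ge\eta.$$

*Proof.* Choose units in which the window is $[1-\varepsilon,1+\varepsilon]$, with $\varepsilon=1/(2n+1)$. Then $2na\le1/\varepsilon$. Suppose that the supremum tends to zero along a sequence of protocols.

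First suppose that $n$ is constant along a subsequence. Stationary laws on $[a,b]^{\mathbb Z}$ form a weakly compact set, and $\int_I\sigma(t)\,dt$ is a bounded continuous function of $(D_k)$ for each bounded interval $I$. A limit protocol therefore has $T\le(1-\delta)2na$. This contradicts Theorem 3.

Now suppose that $n\to\infty$. Put $\phi_k=\pi(S_k-k)$ and $C_k=\mathbb Ee^{i\phi_k}$. The sequence $(C_k)$ is positive definite by stationarity, and $|\phi_k|\le\pi\varepsilon|k|$.

Fix $M$ and let $0\le k\le M/\varepsilon$, so that $|S_k-k|\le M$. The switchings in or adjacent to $[k,k+2]$ have indices $j=k+O_M(1)$. They occur at times $S_j=j+\phi_k/\pi+O_M(\varepsilon)$. Hence $\sigma(t)=\mathrm{sq}_1(t-\phi_k/\pi)$ on $[k,k+2]$, outside a set of measure $O_M(\varepsilon)$. It follows that
$$\int_k^{k+2}m(t)\,e^{i\pi t}\,dt=\frac{4i}\pi\,C_k+O_M(\varepsilon).\tag{18}$$

Fix an integer $K>1/\delta$ and put $\ell=\lceil(1-\delta)/(K\varepsilon)\rceil$. Along a subsequence, $C_{j\ell}$ converges to a limit $c_j$ for every $j$. The sequence $(c_j)$ is positive definite, with $c_0=1$ and
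$$\operatorname{Re}c_1\ge\cos\frac{\pi(1-\delta)}K.$$
By (18), $c_j=0$ for $|j|\ge K$.

Fejér's inequality [16] states that a positive definite sequence with $c_0=1$ and $c_j=0$ for $|j|\ge K$ satisfies $|c_1|\le\cos\frac\pi{K+1}$. This is a contradiction, since $(1-\delta)/K<1/(K+1)$. ∎

## V. CONCLUSIONS AND PATH FORWARD

For symmetric, noise-free loads with dwell times in $[a,b]$, finite memory and a fair coin restore the mean consumption exactly, without feedback or a trigger. When $a/(b-a)$ is an integer, a load should keep its random number for the time $L=ab/(b-a)$. This is the time in which the fastest load gains half a cycle on the slowest. Recovery then takes $2a^2/(b-a)$, and only keyed protocols achieve it.

Several questions remain open.

- **Full mixing.** By (12), the switchings of an optimal ensemble stay on a time lattice, so its phase-space distribution does not mix. This is an extreme form of the super-relaxation of [6]. We do not know the shortest time in which a stationary protocol can restore the whole distribution.
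- **Remaining gaps.** Corollary 4 leaves a gap of one cycle for non-integer $\nu$, and of half a cycle when each delay is capped separately. Theorem 5 gives no explicit value of $\eta$.
- **Richer models.** Keying works because a symmetric square wave has only odd harmonics. Unequal heating and cooling speeds introduce even harmonics, and thermal noise perturbs the dwell times. Neither case is covered here.
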